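# The Homotopy Types of Joint Linear Probabilistic Constraints with Gaussian Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henrion determined the probability levels at which a single linear constraint with Gaussian coefficients has a convex, nonempty or compact feasible set. We extend this analysis to joint constraints $P(\Xi x\le a)\ge p$, where the $m$ rows of the Gaussian matrix $\Xi$ may be arbitrarily correlated. Convexity can then fail at every level, and we identify the property that replaces it. Let $k\ge1$ be the dimension of the span of the covariance matrices of the vectors $\Xi x$. For each $p\in[1/2,1)$, the nonempty feasible sets with a given $k$ have exactly the homotopy types of the nonempty finite complexes in $\mathbb R^{k-1}$. The case $k=1$ yields the classical convexity theorems. For each $p<1/2$, all nonempty finite complexes occur already with $k=1$. For $p\ge\Phi(\sqrt{m+1})$, the dimension $k-1$ in the upper bound can be replaced by $m-1$. For nondegenerate $\Xi$, the critical level for compactness is also found.

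**Key words.** probabilistic constraints, chance constraints, random technology matrix, convexity, homotopy type

**Mathematics Subject Classification:** 90C15, 60E15, 55P15

## 1 Introduction

When the coefficients of a linear system $\Xi x\le a$ are unknown at the time of decision, one commonly asks that the whole system hold with a prescribed probability. This gives the feasible set

$$M=\{x\in D\mid P(\Xi x\le a)\ge p\}\qquad(p\in(0,1)).\tag{1}$$

Throughout, $\Xi$ is an $(m,n)$ matrix with jointly normal entries, $a\in\mathbb R^m$, and $D$ is a closed convex polyhedron, possibly $\mathbb R^n$. A jointly normal right-hand side is covered by appending it to $\Xi$ as a column and fixing the new variable at $-1$.

For $m=1$, van de Panne and Popp [12] and Kataoka [10] proved that $M$ is convex if $p\ge1/2$. Henrion [7, Theorem 2.2] completed this to a description of the pairs $(p,a)$ for which $M$ is convex, nonempty or compact. For $m\ge2$, he obtained sufficient conditions for compactness and for emptiness.

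Convexity for $p\ge1/2$ survives when all covariance and cross-covariance matrices of the rows are multiples of one matrix (Prékopa [13] and Burkauskas [1]; see also [14]). Outside this class, research has concentrated on convexity above a threshold that depends on the data. Such results are due to Henrion and Strugarek [8] for independent rows, to van Ackooij and Malick [17] and Laguel et al. [11] for elliptical distributions, and to Zhang and Lisser [18] for copula models. They give no information below their thresholds, which can be arbitrarily close to one. Connectedness was studied in [6] for constraints with random right-hand side. We know of no earlier classification of the nonconvex sets (1).

The aim of this paper is to give such a classification up to homotopy equivalence. It is governed by the dimension $k$ of the span of the matrices $\operatorname{Cov}(\Xi x)$, $x\in\mathbb R^n$. One has $k=1$ in the classical cases, $k\le m$ for independent rows, and $k\le m(m+1)/2$ always.

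The main result, Theorem 2.1, states that for $p\ge1/2$ the set $M$ is homotopy equivalent to a finite complex in $\mathbb R^{k-1}$. No restriction is placed on $n$, on the means or on the conditioning of the covariances. Conversely, every nonempty complex in $\mathbb R^{k-1}$ occurs at every such level. Below $1/2$, the number $k$ imposes no restriction. For $p\ge\Phi(\sqrt{m+1})$, where $\Phi$ is the standard normal distribution function, a complex in $\mathbb R^{m-1}$ suffices for all correlations. Together with the statements on nonemptiness and compactness, which require nondegeneracy, the theorem gives back Henrion's characterization when $m=1$.

The upper bounds come from covering $M$ by a family of convex sets with few parameters, in such a way that the parameters belonging to any one point form a star-shaped set. Coverings by convex sets are familiar for independent rows, where the parameter is an allocation of risk [2]. Our parameter is a covariance matrix or a vector of slacks. The first choice relies on a Gaussian comparison inequality of Fogarty [5], and the second also on the radial concavity argument of [17].

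## 2 Results

Put $\mu=\mathbb E\,\Xi$, $t(x)=a-\mu x$ and $C(x)=\operatorname{Cov}(\Xi x)$. Let $F(\cdot,C)$ be the distribution function of $\mathcal N(0,C)$, where $C$ may be singular. Then

$$\varphi(x):=P(\Xi x\le a)=F(t(x),C(x)).$$

The function $F$ is nondecreasing and log-concave in $t$ [14]. By the portmanteau theorem, it is upper semicontinuous in $(t,C)$, and continuous wherever no component of $t$ vanishes. In particular, $M$ is closed. Moreover, $F(t,C)\ge1/2$ implies $t\ge0$. We define

$$k=\max\{1,\ \dim\operatorname{span}\{C(x)\mid x\in\mathbb R^n\}\},\qquad r=\max\{1,\ \operatorname{rank}(\mu\,|\,a)\}\le m,$$

and call $k$ the *covariance dimension*. The matrix $\Xi$ is *nondegenerate* if the covariance matrix of its $mn$ entries is positive definite. We write $\preceq$ for the semidefinite order, $\mathbf 1$ for the vector of ones and $\simeq$ for homotopy equivalence.

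Let $\mathcal P_d$ be the class of spaces homotopy equivalent to a finite simplicial complex, possibly empty, contained in $\mathbb R^d$. The members of $\mathcal P_0$ are empty or contractible. Those of $\mathcal P_1$ have finitely many components, all contractible. For $d\ge1$, the members of $\mathcal P_d$ have no homology in degrees $d$ and higher.

### 2.1 On the relation between covariance and probability

The first lemma is a special case of Fogarty's comparison inequality [5]. We include a short proof.

**Lemma 2.1** *If $0\preceq C\preceq C'$ and $F(t,C')\ge1/2$, then $F(t,C)\ge F(t,C')$.*

**Proof.** Let first $C\succ0$. By Ehrhard's inequality [4], the function $\Phi^{-1}(F(\cdot,C))$ is concave. Let $c$ be its value and $b$ its gradient at $t$. With $Z\sim\mathcal N(0,C'-C)$,

$$F(t,C')=\mathbb E\,F(t-Z,C)\le\mathbb E\,\Phi(c-\langle b,Z\rangle)=\Phi\Big(\frac{c}{\sqrt{1+\langle b,(C'-C)b\rangle}}\Big).$$

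Hence $c\ge0$, and the right-hand side is at most $\Phi(c)=F(t,C)$.

In the general case, $\delta\mapsto F(t+\delta\mathbf 1,C')$ is log-concave, nondecreasing and tends to one. It therefore exceeds $1/2$ for $\delta>0$. Apply the first case to $t+\delta\mathbf 1>0$, $C+\varepsilon I$ and $C'+\varepsilon I$. Then let $\varepsilon\downarrow0$, and afterwards $\delta\downarrow0$. ■

We also need to know that the sets considered can be triangulated. "Definable" will refer to the Pfaffian closure of the real field. By Speissegger [16], this is an o-minimal structure that contains the Rolle leaves of all definable nonsingular $C^1$ one-forms. In particular, a smooth function $f$ on a connected open definable set is definable whenever its gradient is, because its graph is a Rolle leaf of $dy-df$.

**Lemma 2.2** *The function $F$ is definable.*

**Proof.** The logarithm is definable, and hence so is the exponential. On the domain $C\succ0$, we use induction on $m$. The derivative $\partial F/\partial t_i$ is a univariate normal density multiplied by an $(m-1)$-variate normal distribution function whose arguments are rational in $(t,C)$. For $m=1$ the second factor is $1$. Thus $\partial F/\partial t_i$ is definable, and so are its derivatives. By the heat equation, $\partial F/\partial C_{ij}$ is a constant multiple of $\partial^2F/\partial t_i\partial t_j$. So the gradient of $F$ is definable, and therefore $F$ is. For singular $C$, use

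$$F(t,C)=\lim_{\delta\downarrow0}\lim_{\varepsilon\downarrow0}F(t+\delta\mathbf 1,C+\varepsilon I).\qquad■$$

We use three standard facts.

- **(T1)** A compact definable subset of $\mathbb R^d$ is homeomorphic to a finite complex in $\mathbb R^d$ [3, Chapter 8].
- **(T2)** A closed definable set deformation retracts onto its intersection with any sufficiently large closed ball about the origin. This follows from definable triviality [3, Chapter 9], applied to the norm.
- **(T3)** A continuous surjection between finite complexes with contractible and locally contractible fibres is a homotopy equivalence. This is Smale's theorem [15], applied to each component, combined with Whitehead's theorem.

**Lemma 2.3** *Let $E$ be an affine space of dimension $d$, and let $R\subseteq\mathbb R^n\times E$ be compact and definable. Suppose that all nonempty fibres of both projections of $R$ are star-shaped. Then the image of $R$ in $\mathbb R^n$ belongs to $\mathcal P_d$.*

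**Proof.** By (T1), the set $R$, its two images and all fibres are triangulable. By (T3), both images are homotopy equivalent to $R$. The image in $E$ belongs to $\mathcal P_d$ by (T1). ■

### 2.2 Convexity and homotopy type

In this subsection, $B$ is the intersection of $D$ with a closed ball so large that $M\cap B\simeq M$. Such a ball exists by Lemma 2.2 and (T2).

**Proposition 2.1** *If $p\ge1/2$, then $M\in\mathcal P_{k-1}$.*

**Proof.** If $C(x)=0$ for all $x$, then $M$ is a convex polyhedron. Otherwise, let $\mathcal S$ be the set of positive semidefinite matrices of trace one in the span of the $C(x)$. It is a compact convex subset of an affine space of dimension $k-1$. For $S\in\mathcal S$ and $s\ge0$, consider the conditions

$$C(x)\preceq s^2S,\qquad F(t(x),s^2S)\ge p.\tag{2}$$

Choose $T>0$ with $\operatorname{tr}C(x)\le T^2$ on $B$, and put

$$R=\{(x,S)\in B\times\mathcal S\mid (2)\text{ holds for some }s\in[0,T]\}.$$

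This set is definable. It is compact because $F$ is upper semicontinuous.

Fix $S$. The first condition in (2) says that

$$\sqrt{\langle v,C(x)v\rangle}\le s\sqrt{\langle v,Sv\rangle}\qquad\forall v\in\mathbb R^m.$$

The left-hand side is the $L^2$ norm of $\langle v,(\Xi-\mu)x\rangle$, so this condition is convex in $(x,s)$. The second condition says that $t(x)\in sK+\mathbb R^m_+$, where $K=\{y\mid F(y,S)\ge p\}$. This description is also valid for $s=0$. The set $K$ is nonempty and convex, so $sK+s'K=(s+s')K$ for $s,s'\ge0$. Hence the second condition is convex in $(x,s)$ too. The fibre of $R$ over $S$ is thus a projection of a convex set, and is convex.

Now fix $x\in B$. If the fibre over $x$ is nonempty, then $x\in M$ by Lemma 2.1. Conversely, let $x\in M\cap B$. If $C(x)=0$, the choice $s=0$ shows that the fibre is all of $\mathcal S$. If $C(x)\ne0$, the fibre contains $S_x=C(x)/\operatorname{tr}C(x)$. Let $S$ be any point of the fibre, with associated number $s$, and put

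$$C_\tau=(1-\tau)s^2S+\tau C(x)\qquad(\tau\in[0,1]).$$

Then $C(x)\preceq C_\tau\preceq s^2S$. Consequently $0<\operatorname{tr}C_\tau\le T^2$, and $F(t(x),C_\tau)\ge p$ by Lemma 2.1. So $C_\tau/\operatorname{tr}C_\tau$ belongs to the fibre. These matrices fill the segment from $S$ to $S_x$, whence the fibre is star-shaped.

The image of $R$ in $\mathbb R^n$ is $M\cap B$, and Lemma 2.3 applies. ■

**Remark 2.1** *For $k=1$, the proposition asserts convexity. Indeed, replace $D$ by the segment between two points of $M$. The feasible part of the segment is connected, so it is the whole segment. This recovers the convexity results of [1, 10, 12, 13] quoted in the introduction.*

At high levels, there is a second bound that does not involve the covariances. Write a standard normal vector in $\mathbb R^d$ as $\chi_d\,\omega$, where $\chi_d$ is its length and $\omega$ is independent of $\chi_d$ and uniform on the unit sphere. Put $H_d(s)=P(s\chi_d\le1)$. For a continuous, positively homogeneous function $f$,

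$$P(f(\chi_d\,\omega)\le1)=\mathbb E\,H_d(f(\omega)).\tag{3}$$

The function $H_d$ is smooth on $\mathbb R$ and equals one for $s\le0$. For $s>0$, with a constant $c_d>0$,

$$H_d'(s)=-c_d\,s^{-d-1}e^{-1/(2s^2)},\qquad H_d''(s)=|H_d'(s)|\,\frac{(d+1)s^2-1}{s^3}.\tag{4}$$

The use of (3) and (4) to prove convexity is taken from [17]. In the next lemma, we first reduce the dimension of the noise from $mn$ to $m$.

**Lemma 2.4** *If $p\ge\Phi(\sqrt{m+1})$ and $w\in\mathbb R^m_+$, then $K_w=\{x\in\mathbb R^n\mid F(w,C(x))\ge p\}$ is convex.*

**Proof.** Write $C(x)=A(x)A(x)^T$, where the $(m,N)$ matrix $A(x)$ is linear in $x$ and $N\ge m$. Let $x^0,x^1\in K_w$ and $\bar x=(1-\tau)x^0+\tau x^1$ with $\tau\in[0,1]$. Choose an $(N,m)$ matrix $U$ with orthonormal columns whose range contains the rows of $A(\bar x)$. Put $A_j=A(x^j)U$ and $\bar A=(1-\tau)A_0+\tau A_1$. Then

$$A_jA_j^T\preceq C(x^j),\qquad\bar A\bar A^T=C(\bar x).$$

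By Lemma 2.1, $F(w,A_jA_j^T)\ge p$. Passing to marginals, we see that the $i$-th row of $A_j$ has length at most $w_i/\sqrt{m+1}$. Rows with $w_i=0$ therefore vanish and can be ignored. If $w=0$, the proof is complete.

Otherwise, put $f_A(\omega)=\max_{w_i>0}(A\omega)_i/w_i$. This is convex in $A$, and at most $1/\sqrt{m+1}$ for $A=A_0,A_1$. By (4), $H_m$ is nonincreasing and concave on $(-\infty,1/\sqrt{m+1}]$. So (3) gives

$$F(w,C(\bar x))=\mathbb E\,H_m(f_{\bar A})\ge(1-\tau)\,\mathbb E\,H_m(f_{A_0})+\tau\,\mathbb E\,H_m(f_{A_1})\ge p.\qquad■$$

**Proposition 2.2** *If $p\ge\Phi(\sqrt{m+1})$, then $M\in\mathcal P_{r-1}$. If in addition $r=1$, for instance if $\mu=0$, then $M$ is convex.*

**Proof.** Let $L$ be the subspace $\{x\mid C(x)=0\}$. Since $p>1/2$, the inequality $F(0,C(x))\ge p$ holds exactly on $L$. Let $\mathcal W$ consist of the vectors $w\ge0$ with $\sum_iw_i=1$ in the column space of $(\mu\,|\,a)$. Recall that $t(x)\ge0$ on $M$. If $\mathcal W$ is empty, it follows that $M=\{x\in D\cap L\mid t(x)=0\}$, which is convex.

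Otherwise, $\mathcal W$ lies in an affine space of dimension $r-1$. Let $R$ consist of the pairs $(x,w)\in B\times\mathcal W$ such that, for some $s\ge0$,

$$sw\le t(x),\qquad F(sw,C(x))\ge p.\tag{5}$$

Here $s\le\sum_it_i(x)$ is bounded, so $R$ is compact and definable. Since $K_w+L=K_w$, the second condition in (5) means $x\in sK_w+L$, also for $s=0$. By Lemma 2.4, the conditions (5) are convex in $(x,s)$. Thus the fibre over each $w$ is convex.

If the fibre over $x$ is nonempty, then $x\in M$ by monotonicity of $F$ in $t$. For $x\in M\cap B\cap L$, the fibre is $\mathcal W$. For $x\in(M\cap B)\setminus L$, we have $t(x)\ne0$, and the fibre contains $w_x=t(x)/\sum_it_i(x)$. If $(w,s)$ satisfies (5) for such an $x$, then $s>0$. The vectors $t_\tau=(1-\tau)sw+\tau t(x)$ satisfy $sw\le t_\tau\le t(x)$. Their normalizations therefore belong to the fibre, and they fill the segment from $w$ to $w_x$.

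Lemma 2.3 now gives the first assertion. The second follows as in Remark 2.1. ■

The order $\sqrt m$ of the quantile in Proposition 2.2 cannot be improved.

**Proposition 2.3** *Let $m\ge4$, $d=\lfloor m/2\rfloor$ and $1/2<p<\Phi(\sqrt{d+1})$. Then there is a centred nondegenerate $(m,2)$ matrix $\Xi$ for which $M$ is nonconvex, with $a=\mathbf 1$ and $D=\mathbb R^2$.*

**Proof.** Let $g=(g_0,g')$ be standard normal in $\mathbb R\times\mathbb R^{d-1}$. Let $v_1,\dots,v_d$ be the vertices of a simplex in $\mathbb R^{d-1}$ with the origin in its interior. For small $\eta>0$, take as components of $\Xi x$ the $2d$ expressions

$$x_1g_0+\eta x_l\,(\langle v_j,g'\rangle-\eta g_0)\qquad(l=1,2;\ j=1,\dots,d).$$

Put $b(g)=\max_j\langle v_j,g'\rangle-\eta g_0$, with positive and negative parts $b_\pm$. For $x_1>x_2>0$, the largest component is

$$f_x(g)=x_1(g_0+\eta b_+(g))-x_2\,\eta\, b_-(g).$$

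This is linear in $x$, and $\varphi(x)=\mathbb E\,H_d(f_x(\omega))$ by (3).

As $\eta\downarrow0$, we have $\varphi(s,s/2)\to\Phi(1/s)$ for each $s>0$. We can thus choose $x^0=(s,s/2)$ with $\varphi(x^0)=p$ and

$$s\to s_*:=1/\Phi^{-1}(p)>1/\sqrt{d+1}.$$

Then $f:=f_{x^0}$ tends to $s_*\omega_0$ uniformly on the sphere. Define

$$\sigma=\frac{\mathbb E[H_d'(f)\,b_-]}{\mathbb E[H_d'(f)\,f]},\qquad h=\sigma x^0+(0,1/\eta),$$

with expectations over $\omega$. The denominator has a negative limit, so $\sigma=O(\mathbb E\,b_-)$. The first derivative of $\varphi$ at $x^0$ in the direction $h$ vanishes. The second derivative is

$$\mathbb E[H_d''(f)(\sigma f-b_-)^2]=\mathbb E[H_d''(f)\,b_-^2]+O\big((\mathbb E\,b_-)^2\big).$$

On the sphere, $\{b<0\}$ is a neighbourhood of the pole $\omega_0=1$ that shrinks to the pole. On this set, $H_d''(f)\to H_d''(s_*)>0$ uniformly. Also, $(\mathbb E\,b_-)^2\le P(b<0)\,\mathbb E\,b_-^2=o(\mathbb E\,b_-^2)$. So the second derivative is positive for small $\eta$.

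Fix such an $\eta$. Then $\varphi(x^0\pm\tau h)>p=\varphi(x^0)$ for some small $\tau>0$. Multiply these three points by a factor slightly greater than one. Since $\mathbb E[H_d'(f)f]<0$, the value at the midpoint drops below $p$, while the other two values remain above $p$. These strict inequalities persist if we append a zero row when $m$ is odd, and then add small independent centred normal variables to all entries. ■

### 2.3 Realization of homotopy types

We now show that Proposition 2.1 is exact. The construction involves two approximations, and the following lemma controls both.

Let $Q\subseteq\mathbb R^n$ be compact, let $u_1,\dots,u_l$ be smooth near $Q$, and put $Y=\{x\in Q\mid\min_ju_j(x)\ge0\}$. Let $V$ be a smooth vector field on $\mathbb R^n$ with compact support, and write $Vu=\langle V,\nabla u\rangle$. We say that $V$ *points into* $Y$ if $Y\subseteq\operatorname{int}Q$ and $Vu_j>0$ at all points of $Y$ where $u_j=0$.

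**Lemma 2.5** *Let $V$ point into $Y$. Then $Y$ is invariant under the forward flow of $V$. Suppose further that a sequence of sets $Y_\nu$ has the following properties:*

1. *every neighbourhood of $Y$ contains $Y_\nu$ for large $\nu$;*
2. *every compact subset of $\{x\in Q\mid\min_ju_j(x)>0\}$ is contained in $Y_\nu$ for large $\nu$;*
3. *$Y_\nu$ is invariant under the forward flow for large $\nu$.*

*Then $Y_\nu\simeq Y$ for large $\nu$.*

**Proof.** Put $N_c=\{x\in Q\mid\min_ju_j(x)\ge c\}$. By compactness, there is $c>0$ such that $N_{-c}\subseteq\operatorname{int}Q$ and $Vu_j\ge c$ on $N_{-c}\cap\{u_j\le c\}$ for all $j$. So $Y$ and $N_{-c}$ are forward invariant, and the time-two map $f$ of the flow sends $N_{-c}$ into $N_c$. For large $\nu$, both $Y$ and $Y_\nu$ lie between $N_c$ and $N_{-c}$. Hence $f$ maps each of them into the other. In each of them, the flow is a homotopy from the identity to $f\circ f$. ■

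**Proposition 2.4** *Let $\Xi$ be nondegenerate with $n=d+1\ge2$ columns. Suppose that at some $x^0\ne0$,*

$$\varphi(x^0)=p,\qquad\nabla\varphi(x^0)\ne0,\qquad\nabla^2\varphi(x^0)\text{ is positive definite on }\nabla\varphi(x^0)^\perp.\tag{6}$$

*Let $X$ be a nonempty finite complex in $\mathbb R^d$.*

*(a) There is a polytope $D$ such that $M\simeq X$.*

*(b) One can append rows, independent of each other and of $\Xi$, such that the enlarged matrix is nondegenerate, has the same covariance dimension, and, for suitable new right-hand sides and $D=\mathbb R^n$, has a feasible set homotopy equivalent to $X$.*

**Proof.** Choose orthonormal coordinates $(z,y)\in\mathbb R^d\times\mathbb R$ centred at $x^0$, with the $y$-axis along $-\nabla\varphi(x^0)$. By (6) and the implicit function theorem, there is a small cube $Q=I\times[-c,c]$, not containing the point $x=0$, near which $\partial_y\varphi<0$ and

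$$\varphi\ge p\iff y\le\psi(z).$$

Here $\psi$ is smooth, with $|\psi|<c/2$ and $\nabla^2\psi\succ0$ on $I$.

A finite complex in $\mathbb R^d$ is a deformation retract of a compact domain with smooth boundary [9]. After scaling and translation, we obtain a smooth function $\theta$ with regular value $0$ such that $X\simeq\{\theta\le0\}\subseteq\operatorname{int}I$. Fix $\varepsilon>0$ so small that $\kappa=\psi+\varepsilon\theta$ satisfies $|\kappa|<c/2$ and $\nabla^2\kappa\succ0$ on $I$. Put

$$u_1=\psi(z)-y,\qquad u_2=y-\kappa(z),\qquad Y=\{(z,y)\in Q\mid u_1\ge0,\ u_2\ge0\}.$$

Contracting vertical segments shows that $Y\simeq\{\theta\le0\}\simeq X$.

With $e=y-(\psi+\kappa)/2$, we have $u_1=-\varepsilon\theta/2-e$ and $u_2=-\varepsilon\theta/2+e$. Define $V$ near $Q$ by $\dot z=-\nabla\theta(z)$, $\dot e=-e$, and extend it with compact support. At a point of $Y$ where $u_j=0$,

$$Vu_j=\tfrac\varepsilon2\big(\|\nabla\theta\|^2-\theta\big)>0.$$

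So $V$ points into $Y$.

(a) Let $I_\nu$ be a finite $1/\nu$-net in $I$. Put

$$\ell_\zeta(z,y)=y-\kappa(\zeta)-\langle\nabla\kappa(\zeta),z-\zeta\rangle,\qquad D_\nu=Q\cap\bigcap_{\zeta\in I_\nu}\{\ell_\zeta\ge0\},$$

and $Y_\nu=D_\nu\cap\{u_1\ge0\}$. The difference $\ell_\zeta-u_2$ lies between two fixed positive multiples of $\|z-\zeta\|^2$. Hence $Y\subseteq Y_\nu$, and $\min_{\zeta\in I_\nu}\ell_\zeta\to u_2$ uniformly on $Q$. This gives properties 1 and 2 of Lemma 2.5.

If $\ell_\zeta=0$ at a point of $Y_\nu$, then $\zeta$ attains this minimum there. It follows that $\|z-\zeta\|=O(1/\nu)$, so that $u_2=O(1/\nu^2)$ and $\nabla\ell_\zeta-\nabla u_2=O(1/\nu)$ at this point. By compactness, $V$ points into $Y_\nu$ for large $\nu$, which gives property 3. Thus $M=Y_\nu\simeq X$ for $D=D_\nu$ and large $\nu$.

(b) Fix this $D$ and write $D=\{x\mid\ell_j(x)\ge0,\ j=1,\dots,l\}$, with the faces of $Q$ included and $\ell_j(x)=\beta_j-\langle b_j,x\rangle$. Since $\varphi-p$ is a smooth positive multiple of $u_1$, the field $V$ points into $M$ for the description by $\varphi-p,\ell_1,\dots,\ell_l$.

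Let $\Sigma_1$ be the covariance matrix of the first row of $\Xi$. Append independent rows with distributions $\mathcal N(b_j,\delta^2\Sigma_1)$ and right-hand sides $\beta_j$. The new covariance function is $\operatorname{diag}(C(x),\delta^2C_{11}(x)I_l)$, where $I_l$ is the identity matrix. This is an injective linear function of $C(x)$, so $k$ is unchanged. The new probability function vanishes at $x=0$, because $0\notin D$. Elsewhere it equals

$$\varphi_\delta=\varphi\prod_{j=1}^l\Phi(h_j/\delta),\qquad h_j=\ell_j/\sqrt{C_{11}}.$$

We apply Lemma 2.5 to $M$ and the sets $M_\delta=\{x\in\mathbb R^n\mid\varphi_\delta(x)\ge p\}$ as $\delta\downarrow0$.

On $M_\delta$, we have $\varphi\ge p$ and $\ell_j\ge\delta\,\Phi^{-1}(p)\sqrt{C_{11}}$ for all $j$. Since $D$ is a nonempty polytope, $\max_j(-\ell_j(x))$ is at least a positive multiple of $\|x\|$ for large $\|x\|$. So the $M_\delta$ are uniformly bounded for small $\delta$, and their cluster points lie in $M$. This is property 1. Property 2 is immediate from the formula for $\varphi_\delta$.

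For property 3, it suffices to show that $V\log\varphi_\delta>0$ on $\{\varphi_\delta=p\}$ for small $\delta$. With $\Lambda=\Phi'/\Phi$,

$$V\log\varphi_\delta=\frac{V\varphi}{\varphi}+\sum_{j=1}^l\frac1\delta\,\Lambda(h_j/\delta)\,Vh_j.\tag{7}$$

Suppose that (7) is nonpositive at points $x_\delta$ with $\varphi_\delta(x_\delta)=p$, along a sequence $\delta\downarrow0$. We may assume that $x_\delta\to x\in M$. The summands with $\ell_j(x)>0$ tend to zero. Those with $\ell_j(x)=0$ are eventually positive, because $Vh_j(x)>0$.

If $\varphi(x)=p$, the first term in (7) has a positive limit, which is a contradiction. If $\varphi(x)>p$, the product $\prod_j\Phi(h_j(x_\delta)/\delta)$ tends to $p/\varphi(x)<1$. Then, along a subsequence, some $h_j(x_\delta)/\delta$ is bounded above. For this index, $\ell_j(x)=0$ and the summand in (7) tends to $+\infty$, again a contradiction. Hence $M_\delta\simeq M\simeq X$ for small $\delta$. ■

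It remains to exhibit points satisfying (6). For this, it is enough that $C(x^0)\succ0$. Indeed, adding independent $\mathcal N(0,\varepsilon)$ variables to all entries makes $\Xi$ nondegenerate and replaces $C(x)$ by $C(x)+\varepsilon\|x\|^2I$. Near $x^0$, this perturbation of $\varphi$ is small in $C^2$, so (6) holds at a nearby point.

**Example 2.1** Let $p<1/2$, $m=1$ and $a=\Phi^{-1}(p)<0$. Let the single row be standard normal in $\mathbb R^{d+1}$, with $d\ge1$ arbitrary. Then $k=1$, and $\varphi(x)=\Phi(a/\|x\|)$ is a radial function with positive radial derivative. So (6) holds at every unit vector.

**Example 2.2** Let $p\in(0,1)$ and $m=n\ge2$. Define $\rho$ by $\Phi(\rho)^m=p$, and put

$$\lambda=\Lambda(\rho),\qquad\alpha=\frac1{\rho+\lambda}>0,\qquad\beta=\rho-\alpha.$$

Let $\Xi$ be diagonal with independent $\mathcal N(-\beta,1)$ diagonal entries, and let $a=\alpha\mathbf 1$. For $x>0$,

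$$\log\varphi(x)=\sum_{i=1}^m\log\Phi(\beta+\alpha/x_i).$$

Since $\Lambda'(\rho)=-\lambda(\rho+\lambda)$, we find at $x^0=\mathbf 1$ that

$$\nabla\log\varphi=-\alpha\lambda\mathbf 1,\qquad\nabla^2\log\varphi=\alpha\lambda\big(2-\alpha(\rho+\lambda)\big)I=\alpha\lambda I.$$

So (6) holds with $d=m-1$. After the perturbation described above, the rows are still independent and $k=m$.

Correlation between the rows can produce types that the same number of independent rows cannot.

**Example 2.3** Take $p=1/2$, $m=2$ and the constants of Example 2.2. Then $0.54<\rho<0.55$ and $\lambda>0.48$. With $n=3$ and independent standard normal $g_1,g_2$, let $a=(\alpha,\alpha)$ and

$$\Xi x=\big(x_1(g_1-\beta)+x_3(g_2+\lambda),\ \ x_2(g_2-\beta)+x_3(g_1+\lambda)\big).$$

The value $\varphi(1,1,\tau)$ is that of a standardized bivariate normal distribution function with correlation $c=2\tau/(1+\tau^2)$ at the point $(h,h)$, where $h=(\rho-\lambda\tau)/\sqrt{1+\tau^2}$. Its expansion $\Phi(h)^2+\Phi'(h)^2(c+c^2h^2/2)+O(c^3)$ gives

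$$\varphi(1,1,\tau)=\tfrac12+\tfrac\lambda2\big(\lambda(\lambda+\rho)(\lambda+2\rho)-\rho\big)\tau^2+O(\tau^3).$$

The coefficient of $\tau^2$ is positive, since $\lambda(\lambda+\rho)(\lambda+2\rho)>0.76$. At $x^0=(1,1,0)$, the plane $\nabla\varphi(x^0)^\perp$ is spanned by $(0,0,1)$ and $(1,-1,0)$. The second derivative in the latter direction is positive by Example 2.2. The mixed derivative vanishes by symmetry in $x_1$ and $x_2$. Thus (6) holds with $d=2$.

Since $k\le3$ for two rows, Propositions 2.1 and 2.4(a) show that the nonempty sets (1) with $m=2$ and $p=1/2$ have exactly the nonempty types in $\mathcal P_2$. Two independent rows give only types in $\mathcal P_1$.

### 2.4 Non-emptiness and compactness

In the next proposition, $D=\mathbb R^n$ and $C(x)\succ0$ for all $x\ne0$. The latter holds whenever $\Xi$ is nondegenerate. For a unit vector $u$, let $F_u$ be the distribution function of $\Xi u$. With $u$ and $v$ ranging over unit vectors, put

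$$p_-=\min_uF_u(0),\qquad p_0=\inf_v\max_{\langle u,v\rangle\ge0}F_u(0),\qquad p_+=\max_uF_u(0),$$

$$\gamma(a)=\max\{\langle\nabla F_u(0),a\rangle\mid F_u(0)=p_+\}.$$

**Proposition 2.5** *Let $D=\mathbb R^n$ and $C(x)\succ0$ for all $x\ne0$.*

*(a) $M$ is compact if $p>p_+$ and unbounded if $p<p_+$. For $p=p_+$, it is compact if $\gamma(a)<0$, and unbounded if $\gamma(a)>0$ or $a\ge0$.*

*(b) $M$ is nonempty if $a\ge0$ or $p<p_+$. It is empty if $a\le0$, $a\ne0$ and $p\ge p_+$.*

*(c) $M=\mathbb R^n$ if and only if $a\ge0$ and $p\le p_-$. For $p<p_0$, this is the only case in which $M$ is convex.*

**Proof.** For $\tau>0$, we have $\varphi(u/\tau)=F_u(\tau a)$. The right-hand side is smooth in $(u,\tau)$, also at $\tau=0$, and tends to $F_u(0)$ uniformly as $\tau\downarrow0$. Moreover, $F_u$ is strictly increasing in each argument, and $0\in M$ if and only if $a\ge0$. These observations give (b), the first assertion of (c), and all of (a) except the case $p=p_+$, $\gamma(a)<0$.

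In that case, suppose that $u_j/\tau_j\in M$ with $\tau_j\downarrow0$ and $u_j\to u$. Then $F_{u_j}(\tau_ja)\ge p_+\ge F_{u_j}(0)$. It follows that $F_u(0)=p_+$ and $\langle\nabla F_u(0),a\rangle\ge0$, a contradiction. So the closed set $M$ is bounded.

Finally, let $p<p_0$. For every unit vector $v$, continuity provides a $u$ with $\langle u,v\rangle>0$ and $F_u(0)>p$. Then $u/\tau\in M$ for small $\tau$. Hence $M$ lies in no half-space, and it can be convex only if $M=\mathbb R^n$. ■

We can now state the main result.

**Theorem 2.1** *In (1), let $\Xi$ have jointly normal entries with arbitrary, possibly singular, covariance.*

1. *If $p\ge1/2$, then $M\in\mathcal P_{k-1}$, and $M$ is convex if $k=1$.*
2. *Conversely, let $p\in[1/2,1)$, $k\ge1$ and a nonempty finite complex $X\subseteq\mathbb R^{k-1}$ be given. Then $M\simeq X$ for some system with $D=\mathbb R^n$ whose matrix is nondegenerate, has independent rows and has covariance dimension $k$. If $D$ may be a polytope, $m=k$ rows suffice.*
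3. *For every $p\in(0,1/2)$, every nonempty finite complex is homotopy equivalent to the feasible set of some system with $D=\mathbb R^n$ whose matrix is nondegenerate, has independent rows and has $k=1$.*
4. *If $p\ge\Phi(\sqrt{m+1})$, then $M\in\mathcal P_{\min\{k,r\}-1}$. At each such level, the nonempty sets (1) with $m$ rows have exactly the nonempty types in $\mathcal P_{m-1}$. For $m\ge4$, the bound in terms of $r$ fails for some system at every level $p$ with $1/2<p<\Phi(\sqrt{\lfloor m/2\rfloor+1})$.*
5. *If $D=\mathbb R^n$ and $C(x)\succ0$ for $x\ne0$, then $p_+$ is the critical level for compactness for every $a$, and all assertions of Proposition 2.5 hold.*

**Proof.** Part 1 is Proposition 2.1 with Remark 2.1. Part 2 follows from Proposition 2.4 and Example 2.2 if $k\ge2$. For $k=1$, any single nondegenerate row with nonempty feasible set will do. Part 3 follows from Proposition 2.4(b) and Example 2.1, since every finite complex embeds in some $\mathbb R^d$.

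The first two assertions of part 4 follow from Propositions 2.1 and 2.2 and part 2. For the last one, take the system of Proposition 2.3, which has $r=1$. Let $D$ be a segment with feasible endpoints and an infeasible midpoint. Then $M$ is disconnected. Part 5 is Proposition 2.5. ■

**Remark 2.2** *Let $m=1$ and $n\ge2$, and let the row have distribution $\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. Then $F_u(0)=\Phi(-\langle\mu,u\rangle/\|u\|_\Sigma)$, where $\|u\|_\Sigma^2=\langle u,\Sigma u\rangle$. Hence*

$$k=1,\qquad p_0=1/2,\qquad p_\pm=\Phi(\pm\|\mu\|_{\Sigma^{-1}}),$$

*and $\gamma(a)$ has the sign of $a$. Parts 1 and 5 then decide convexity, nonemptiness and compactness for all $(p,a)$. This is [7, Theorem 2.2], with the boundary cases as in Propositions 2.3 and 2.4 of that paper. The regular affine map allowed there is a change of variables.*

**Remark 2.3** *The classification by $k$ is complete at every level. The classification by $m$ alone remains open for correlated rows when $1/2\le p<\Phi(\sqrt{m+1})$, apart from $m=1$ and Example 2.3. In that range, all nonempty types in $\mathcal P_{m-1}$ occur, and none outside $\mathcal P_{m(m+1)/2-1}$. For right-hand sides with components of both signs, Proposition 2.5 does not decide nonemptiness when $p\ge p_+$, nor compactness when $p=p_+$ and $\gamma(a)=0$.*

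### 2.5 Application to optimization problems

Consider the problem

$$\min\{f(x)\mid x\in M\}.\tag{8}$$

The covering used in Proposition 2.1 confines its nonconvexity to $k-1$ parameters, however many decision variables there are.

**Corollary 2.1** *Let $p\ge1/2$, let $C$ not vanish identically, and let $f$ be convex. For $S\in\mathcal S$, let $M(S)$ be the set of $x\in D$ that satisfy (2) for some $s\ge0$. Then*

$$\inf_{x\in M}f(x)=\inf_{S\in\mathcal S}\ \inf_{x\in M(S)}f(x),$$

*and every inner problem is convex.*

**Proof.** The proof of Proposition 2.1, without the bounds on $x$ and $s$, shows that the sets $M(S)$ are convex and have union $M$. ■

**Corollary 2.2** *Let $C(x)\succ0$ for $x\ne0$, let $f$ be lower semicontinuous, and let $M\neq\emptyset$. Then (8) has a solution whenever $p>p_+$. If $m\ge2$ and the rows $\xi_i$ have distributions $\mathcal N(\mu_i,\Sigma_i)$, then*

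$$p_+<\min_i\Phi\big(\|\mu_i\|_{\Sigma_i^{-1}}\big).$$

**Proof.** By Proposition 2.5(a), $M$ is the intersection of $D$ with a compact set, so a minimizer exists. If $m\ge2$, the positivity of the density of $\Xi u$ gives

$$F_u(0)<P(\langle\xi_i,u\rangle\le0)\le\Phi\big(\|\mu_i\|_{\Sigma_i^{-1}}\big)$$

for all $u$ and $i$. Apply this to a $u$ that attains $p_+$. ■

The minimum in Corollary 2.2 is the threshold of [7, Theorem 2.3 and Corollary 2.2]. That threshold is therefore lowered for every nondegenerate system with at least two rows. For independent, centred, nondegenerate rows it equals $1/2$, whereas $p_+=2^{-m}$.
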